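# Maximizing the Correlation: A Short Proof via Euler's Product

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Correlation Clustering, each edge of a graph asks that its endpoints be placed together or apart. The MaxCorr objective is the weight of the requests that are met minus the weight of those that are not. Katzelnick and Schwartz [APPROX 2020] gave a 0.254-approximation for bipartite graphs. Their analysis needs the sign of every Taylor coefficient in a parametric family of functions, and the numerical solution of a transcendental equation. We give a short proof that needs neither and yields the better ratio 0.264. We round one semi-definite solution twice, with one and with two random hyperplanes, and keep the better clustering. The first rounding is Krivine's, and the second is justified by Euler's product for the cosine.

**Keywords and phrases** Correlation Clustering, Grothendieck's Inequality, Krivine Rounding

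## 1 Introduction

Correlation Clustering, introduced by Bansal, Blum and Chawla [2], asks for a partition of a set of objects that respects pairwise judgments of similarity as far as possible. The input is a graph $G=(V,E)$ with weights $w:E\to\mathbb{R}_+$ and a label $+$ or $-$ on each edge. Put $a_{uv}=w_{uv}$ on $+$ edges and $a_{uv}=-w_{uv}$ on $-$ edges. A *clustering* $\mathcal{C}$ is a partition of $V$. Let $s_{\mathcal C}(u,v)$ be $1$ if $u$ and $v$ share a cluster and $-1$ otherwise. The MaxCorr problem is to maximize

$$\mathrm{Corr}(\mathcal C)=\sum_{(u,v)\in E}a_{uv}\,s_{\mathcal C}(u,v).$$

In Max-$k$-Corr at most $k$ clusters are allowed. We write $\mathrm{OPT}$ and $\mathrm{OPT}_k$ for the two optima. Throughout, $G$ is bipartite with sides $V_1$ and $V_2$, and

$$c=\ln(1+\sqrt2),\qquad K=\frac{\pi}{2c}=1.7822\ldots$$

Thus $\sinh c=1$, and $K$ is Krivine's upper bound [9] on Grothendieck's constant $K_G$.

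A reduction of Charikar and Wirth [4], combined with Krivine's rounding [1, 9], approximates bipartite MaxCorr within $1/(2K+1)\approx0.219$. The main theorem of Katzelnick and Schwartz [8] raises the ratio to $0.254$, and they report $0.2551$ for a numerically tuned variant. We know of no other proof of their theorem and of no later improvement.

### 1.1 Our Results

We prove the following strengthening of [8, Theorem 1]. As in [8], the algorithm is randomized and the guarantee is in expectation.

▶ **Theorem 1.** *MaxCorr on bipartite graphs can be approximated in polynomial time within a factor of $0.264$.*

The constant comes from $1/(K+2)=0.26439\ldots$. Apart from the solvability of semi-definite programs, the proof uses only three textbook facts, which are stated in Section 3.

The algorithm outputs at most four clusters, whereas the $0.254$-approximation of [8] outputs at most three. MaxCorr places no restriction on this number. Without any change, our algorithm also improves the ratios tabulated in [8] for Max-$k$-Corr with $k\ge4$ (see Table 1). We do not recover their ratio for $k=3$.

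**Table 1** Approximation ratios on bipartite graphs.

| $k$ | 4 | 5 | 6 | 10 | unbounded |
|---|---|---|---|---|---|
| Katzelnick and Schwartz [8] | 0.348 | 0.32 | 0.309 | 0.285 | 0.254 |
| This paper | 0.359 | 0.335 | 0.320 | 0.295 | 0.264 |

### 1.2 Our Techniques

If the vectors at the ends of an edge have inner product $x$, the relaxation values the edge at $2x-1$ times its signed weight. Since the weights have both signs, we want a rounding whose expected value on each edge is *exactly* proportional to $2x-1$. Krivine's method obtains such identities by transforming the inner products before rounding. The difficulty is to show that the transformed numbers are again inner products of unit vectors.

In [8], a single transformation serves a mixture of one and two random hyperplanes. This forces the function $\cos\big(\frac{\pi}{2}(3-\sqrt{5-4\gamma+8\gamma x})\big)$, where $\gamma$ is the unknown ratio. The analysis then needs the convergence of its Taylor series and the signs of all its coefficients for a range of $\gamma$. These are Lemmas 8 and 9 of [8], which are stated there without proof. Finally, $\gamma$ is found numerically.

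We split the target instead:

$$2x-1=K\cdot\frac{x}{K}+2\cdot\frac{x-1}{2}.\tag{1}$$

Krivine's rounding gives $x/K$ with one hyperplane. The term $(x-1)/2$ suits two hyperplanes, which already give the value $-1/2$ to orthogonal vectors. The transformation for this term has no free parameter, and Euler's product writes the transformed matrix as an entrywise product of positive semi-definite matrices. Its Taylor coefficients are never needed.

### 1.3 Related Work

The closest work is [8]. From it we take the plan of applying Krivine's method to MaxCorr, the description of a transformation by a pair $(f,g)$, and the use of one or two hyperplanes. The one-hyperplane rounding is due to Krivine [9], and Alon and Naor [1] put it in algorithmic form. The algorithm of [4] also returns the better of two clusterings, with singletons as its second candidate. Rounding with several hyperplanes was used for the MaxAgree objective in [3, 15]; see [5] for recent progress on that problem.

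Building positive definite kernels from entrywise products is classical [13, 14]. Regev and Toner [12] applied Krivine's method to a communication protocol based on several hyperplanes. Neyshabur, Makarychev and Srebro [10] used Krivine's rounding to compare bipartite clusterings with the max-norm ball. What we add is the splitting (1) and the product argument for its second term.

## 2 A Semi-Definite Relaxation for MaxCorr

A *correlation matrix* is a symmetric positive semi-definite matrix with unit diagonal. Equivalently, it is the Gram matrix of unit vectors, so its entries lie in $[-1,1]$. We use the program

$$\max\ \sum_{(u,v)\in E}a_{uv}(2X_{uv}-1)\qquad\text{s.t. } X\in\mathbb R^{V\times V}\text{ is a correlation matrix.}\tag{2}$$

This is the relaxation of [8] without the constraints $X_{uv}\ge0$.

▶ **Lemma 2.** *The optimum of (2) is at least $\mathrm{OPT}$.*

**Proof.** Assign orthonormal vectors to the clusters of an optimal clustering $\mathcal C$, and give each vertex the vector of its cluster. The Gram matrix $X$ is feasible and satisfies $2X_{uv}-1=s_{\mathcal C}(u,v)$. ◀

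## 3 An Approximation Algorithm for MaxCorr

We rely on the following standard facts.

- **Schur's product theorem** [14]. The entrywise product of two positive semi-definite matrices is positive semi-definite.
- **Euler's product** [11, Eq. 4.22.2]. For every real $r$,
$$\cos\frac{\pi r}{2}=\prod_{j=1,3,5,\ldots}\Big(1-\frac{r^2}{j^2}\Big).$$
- **Hyperplane rounding** [6]. Two unit vectors with inner product $\rho$ lie on the same side of a uniformly random hyperplane through the origin with probability
$$q(\rho)=\frac12+\frac{\arcsin\rho}{\pi}=\frac{\arccos(-\rho)}{\pi}.$$

### 3.1 The Algorithm: Two Roundings of One Solution

For $x\in[-1,1]$ define

$$\begin{aligned}
f_1(x)&=\sin(cx), & g_1(x)&=\sinh(cx),\\
f_2(x)&=-\cos\Big(\frac\pi2\sqrt{1+x}\Big),\qquad & g_2(x)&=\cos\Big(\frac\pi2\sqrt{1-x}\Big).
\end{aligned}$$

**Algorithm 1** Two or Four Clusters.

*Input:* $G=(V_1,V_2,E)$ with signed weights $a$.

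1. Compute an optimal solution $X$ of (2).
2. For $t=1,2$:
   - Set $Y^{(t)}_{uv}=g_t(X_{uv})$ if $u$ and $v$ lie on the same side of $G$ (including $u=v$), and $Y^{(t)}_{uv}=f_t(X_{uv})$ otherwise.
   - Find unit vectors $\{y_u\}_{u\in V}$ with Gram matrix $Y^{(t)}$.
   - Draw $t$ independent, uniformly random hyperplanes through the origin. Form $\mathcal C_t$ by placing $u$ and $v$ together exactly when none of them separates $y_u$ from $y_v$.
3. Return whichever of $\mathcal C_1$ and $\mathcal C_2$ has the larger value.

### 3.2 The Analysis

The next two lemmas hold for every correlation matrix $X$. The first shows that the vectors in Step 2 exist.

▶ **Lemma 3.** *$Y^{(1)}$ and $Y^{(2)}$ are correlation matrices.*

**Proof.** Their diagonal entries are $\sinh c=1$ and $\cos0=1$. Let $\sigma_u=1$ on $V_1$ and $\sigma_u=-1$ on $V_2$, and put $T=\sigma\sigma^{\top}$. Then $T$ is positive semi-definite, and $T_{uv}$ equals $1$ within a side and $-1$ across sides. The power series of $\sinh$ and $\sin$ give

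$$Y^{(1)}_{uv}=\sum_{j\ge0}\frac{c^{2j+1}}{(2j+1)!}\,T_{uv}^{\,j}\,X_{uv}^{2j+1}.$$

Euler's product with $r^2=1-T_{uv}X_{uv}$ gives

$$Y^{(2)}_{uv}=T_{uv}\cos\Big(\frac\pi2\sqrt{1-T_{uv}X_{uv}}\Big)=T_{uv}\prod_{j=1,3,5,\ldots}\left[\Big(1-\frac1{j^2}\Big)+\frac1{j^2}\,T_{uv}X_{uv}\right].$$

So both matrices are obtained from $X$, $T$ and the all-ones matrix by entrywise products, non-negative linear combinations and limits. Each of these operations preserves positive semi-definiteness. ◀

▶ **Lemma 4.** *For every edge $(u,v)$, with $x=X_{uv}$,*

$$\mathbb E\big[s_{\mathcal C_1}(u,v)\big]=\frac xK\qquad\text{and}\qquad\mathbb E\big[s_{\mathcal C_2}(u,v)\big]=\frac{x-1}{2}.$$

**Proof.** The endpoints lie on opposite sides of $G$ and the hyperplanes are independent, so $\mathbb E[s_{\mathcal C_t}(u,v)]=2\,q(f_t(x))^t-1$. Since $|cx|\le\frac\pi2$ and $0\le\frac\pi2\sqrt{1+x}\le\pi$, the two formulas for $q$ give

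$$q(f_1(x))=\frac12+\frac{cx}{\pi}\qquad\text{and}\qquad q(f_2(x))=\frac{\sqrt{1+x}}{2}.$$

The expectations are therefore $\frac{2cx}{\pi}=\frac xK$ and $\frac{1+x}{2}-1=\frac{x-1}2$. ◀

**Proof of Theorem 1.** The output $\mathcal C$ is at least as good as each of $\mathcal C_1$ and $\mathcal C_2$. By Lemma 4, identity (1) and Lemma 2,

$$\begin{aligned}
(K+2)\,\mathbb E[\mathrm{Corr}(\mathcal C)]&\ \ge\ K\,\mathbb E[\mathrm{Corr}(\mathcal C_1)]+2\,\mathbb E[\mathrm{Corr}(\mathcal C_2)]\\
&\ =\sum_{(u,v)\in E}a_{uv}(2X_{uv}-1)\ \ge\ \mathrm{OPT}.
\end{aligned}$$

The ratio is thus at least $1/(K+2)>0.2643$. The algorithm solves one semi-definite program and factors two matrices, so it runs in polynomial time. The margin above $0.264$ absorbs the usual errors of finite precision (see Appendix A). ◀

## 4 Bounding the Number of Clusters – Max-k-Corr

For $k\ge2$ put $\theta=1-2/k$ and

$$\mathrm{val}_k(X)=\sum_{(u,v)\in E}a_{uv}\big(X_{uv}+\theta\,(X_{uv}-1)\big).$$

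This is the objective used for Max-$k$-Corr in [8]. We also allow $k=\infty$, with $\theta=1$ and $\mathrm{OPT}_\infty=\mathrm{OPT}$.

▶ **Corollary 5.** *For every integer $k\ge4$, Algorithm 1 approximates bipartite Max-$k$-Corr within $1/(K+2-4/k)$, up to an arbitrarily small loss from finite precision.*

**Proof.** The output has at most four clusters, so it is feasible. Assign the clusters of an optimal solution to distinct vertices of a regular simplex, that is, to $k$ unit vectors with pairwise inner products $-1/(k-1)$. The resulting Gram matrix has $\mathrm{val}_k=\mathrm{OPT}_k$.

Both $\mathrm{val}_k$ and the objective of (2) are increasing affine functions of $\sum a_{uv}X_{uv}$. Hence the matrix $X$ of Step 1 also maximizes $\mathrm{val}_k$. By Lemma 4,

$$(K+2\theta)\,\mathbb E[\mathrm{Corr}(\mathcal C)]\ge K\,\mathbb E[\mathrm{Corr}(\mathcal C_1)]+2\theta\,\mathbb E[\mathrm{Corr}(\mathcal C_2)]=\mathrm{val}_k(X)\ge\mathrm{OPT}_k.$$

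◀

The large-domain Grothendieck constant $\alpha_k$ of [8] is the least number such that $\mathrm{val}_k(X)\le\alpha_k\mathrm{OPT}_k$ for all bipartite instances and all correlation matrices $X$ with entries at least $-1/(k-1)$. In particular $\alpha_2=K_G$; see [7] for recent bounds on this constant. Theorem 2 of [8] says that all the $\alpha_k$ are finite. We obtain the following explicit form.

▶ **Corollary 6.** *For $4\le k\le\infty$ we have $\alpha_k\le K_G+2-4/k$. Also, $\alpha_3\le(4K_G+1)/3$.*

**Proof.** By the definition of $K_G$, every correlation matrix satisfies $\sum a_{uv}X_{uv}\le K_G\,\mathrm{OPT}_2\le K_G\,\mathrm{OPT}_k$. For $k\ge4$, add $\theta$ times the inequality

$$\sum a_{uv}(X_{uv}-1)=2\,\mathbb E[\mathrm{Corr}(\mathcal C_2)]\le2\,\mathrm{OPT}_k.$$

For $k=3$, use $\mathrm{val}_3(X)=\frac43\sum a_{uv}X_{uv}+\frac13\mathrm{Corr}(\{V_1,V_2\})$. ◀

## A Finite Precision

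Like [8], we described the algorithm in exact arithmetic. Here we check that approximate computation costs an arbitrarily small fraction of the optimum.

Let $(u,v)$ be an edge of largest weight $M$, and assume $M>0$. Split $V\setminus\{v\}$ into two clusters by independent fair coins, and place $v$ so that the edge $(u,v)$ is satisfied. Every other edge contributes zero in expectation. Hence $\mathrm{OPT}\ge\mathrm{OPT}_k\ge M$ for all $k\ge2$.

Fix a small $\varepsilon>0$ and let $\delta=(\varepsilon/|E|)^2$. A feasible solution of (2) within $\varepsilon M$ of the optimum can be found in polynomial time. By approximately factoring the positive definite matrix $(1-\delta)Y^{(t)}+\delta I$, we obtain in polynomial time vectors whose normalized inner products are within $O(\delta)$ of the entries of $Y^{(t)}$. Since $|q(\rho)-q(\rho')|=O(\sqrt{|\rho-\rho'|})$, each expectation in Lemma 4 changes by $O(\sqrt\delta)$.

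A standard Gaussian normal vector for each hyperplane can be sampled in polynomial time to within distance $\delta$, except with probability $\delta$. This changes the side of any given vertex with probability $O(\delta)$. The total loss is $O(\varepsilon M+|E|M\sqrt\delta)=O(\varepsilon M)$, which is an $O(\varepsilon)$ fraction of the optimum.
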